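# Flat Tolls Need Not Enforce the Social Optimum in Symmetric Atomic Network Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic network congestion games in which identical players route unsplittable flow from a common source to a common sink. A vector of flat, that is, load-independent, tolls is strongly optimal if every pure Nash equilibrium of the tolled game is a social optimum. Fotakis and Spirakis proved that such tolls exist on series-parallel networks with strictly increasing costs. We show that they need not exist in general, even on a planar network with eight nodes and linear costs with positive slopes.

If edges of cost zero are allowed, flat tolls give no finite approximation guarantee either. We construct one directed acyclic network with 80 players in which every edge has either cost zero or a common non-decreasing cost function $c$ with $0<c(1)<c(2)$. Under every toll vector, some equilibrium costs at least $c(2)/(360\,c(1))$ times the optimum. For polynomials of degree $d$ this gives $2^d/360$. On the positive side, strongly optimal tolls exist on directed series-parallel networks for all non-decreasing costs, and load-dependent tolls with one threshold per edge suffice on every directed network.

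## 1 Introduction

Congestion games always have a pure Nash equilibrium (Rosenthal [15]), but their equilibria can be inefficient. The classical remedy is to charge tolls. When every player controls an infinitesimal amount of flow, marginal cost tolls make the equilibrium optimal under standard assumptions [4]. The minimum tollbooth problem of Hearn and Ramana [11] asks how few tolled edges are enough. Its complexity was studied by Basu, Lianeas, and Nikolova [3] for non-atomic games and by Nickerl [12] for atomic games.

An atomic game may have many equilibria of different quality, so there are two notions of success. Tolls are *weakly optimal* if some pure Nash equilibrium of the tolled game is a social optimum, and *strongly optimal* if all of them are. Only the second notion guarantees a good outcome when the players choose the equilibrium themselves.

Weakly optimal tolls exist whenever the players share a source [9, 10]. Caragiannis, Kaklamanis, and Kanellopoulos [7] showed that strongly optimal tolls exist for linear costs on parallel links, and that they can fail to exist when players have different strategy sets. Fotakis and Spirakis [10] took up the existence question for symmetric network games and answered it positively for series-parallel networks with strictly increasing costs. Fotakis, Karakostas, and Kolliopoulos [9] gave a counterexample on parallel links, which is the reason why [12] considers only the weak notion. That example, however, uses players with different sensitivities to tolls. To the best of our knowledge, the basic case has remained open: identical players with one source and one sink in an arbitrary network.

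Later work does not decide this case. Bilò and Vinci [5] bound the inefficiency under load-dependent tolls in general congestion games. The lower bounds of Paccagnan, Chandan, Ferguson, and Marden [13] concern tolls computed from local information. Those of Paccagnan and Gairing [14] rest on the hardness of finding a social optimum, which for symmetric network games with polynomial costs is a convex minimum cost flow problem. Correa, de Jong, de Keijzer, and Uetz [8] construct symmetric networks with bad equilibria in the absence of tolls. A toll designer who knows the instance is harder to defeat, since she can close every edge that the optimum does not use and tune the remaining tolls against any particular equilibrium.

**Contribution:** We answer the existence question in the negative. Section 3 gives a planar network with eight nodes, thirteen edges, and costs $c_e(x)=r_ex$ with $r_e>0$ that has no strongly optimal tolls. It can be read as directed or, as in [12], as undirected. The strong version of the minimum tollbooth problem can therefore be infeasible even for symmetric games with linear costs.

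Section 4 shows that the loss can be arbitrarily large in directed networks that also contain edges of cost zero. On one fixed network with 80 players and polynomial costs of degree $d$, every toll vector leaves an equilibrium of cost at least $2^d/360$ times the optimum.

Both proofs choose the bad equilibrium after the tolls are fixed. One edge is overloaded, and the remaining flow is arranged so that only the users of this edge could gain by moving. These users are then placed on a path that they cannot leave without losing at least as much elsewhere.

Section 5 shows that the unbounded loss needs both a non-series-parallel network and flat tolls. We extend the theorem of Fotakis and Spirakis to all non-decreasing costs, and we show that threshold tolls enforce an optimum on every directed network.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Graphs are directed and may have parallel edges, unless stated otherwise.

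**Definition 1.** A *symmetric atomic network congestion game* $\Gamma$ consists of a graph $G=(V,E)$, nodes $s$ and $t$, a number $n$ of players, and non-negative, non-decreasing cost functions $c_e$ on the positive integers. A *state* assigns a simple $s$–$t$ path to every player. The *load* $x_e$ is the number of players using $e$. A player on path $P$ pays $\sum_{e\in P}c_e(x_e)$. The *social cost* is the sum of these payments, and a *social optimum* is a state of minimum social cost.

**Definition 2.** A *toll vector* $\tau\in\mathbb R_{\ge0}^E$ replaces the costs perceived by the players with $c^\tau_e(x)=c_e(x)+\tau_e$. Tolls do not count towards the social cost. An *equilibrium* is a state in which no player can strictly lower his tolled cost by changing his path. The vector $\tau$ is *strongly optimal* if every equilibrium is a social optimum. If the optimal social cost $\mathrm{OPT}$ is positive, we set
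$$\rho(\Gamma)=\inf_\tau\ \max_{S\text{ equilibrium under }\tau}\ \frac{\text{social cost of }S}{\mathrm{OPT}}.$$

We use two standard facts. In an acyclic graph, every non-negative integral $s$–$t$ flow of value $n$ is the load vector of a state. Also, every state that minimizes Rosenthal's potential
$$\Phi^\tau(x)=\sum_{e\in E}\sum_{k=1}^{x_e}c_e^\tau(k)$$
is an equilibrium [15].

For $\pi:V\to\mathbb R$ and an edge $e=vw$, let $\nabla\pi_e=\pi(w)-\pi(v)$. All $s$–$t$ paths have the same sum of $\nabla\pi$. Hence, for any $\pi$, a player who moves from $P$ to $Q$ changes his cost by
$$\sum_{e\in Q\setminus P}\big(c_e^\tau(x_e+1)-\nabla\pi_e\big)+\sum_{e\in P\setminus Q}\big(\nabla\pi_e-c^\tau_e(x_e)\big).\tag{1}$$

Circulations may have entries of either sign. To *push a unit* along a path or cycle of the underlying undirected graph means to add $1$ on its forward edges and subtract $1$ on its backward edges. The next lemma is the usual optimality condition for convex cost flows [1].

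**Lemma 1.** *For every edge $e$ of a graph, let $F_e:\mathbb Z\to\mathbb R$ have non-decreasing differences $f_e(k)=F_e(k)-F_e(k-1)$. Let $y$ be an integral vector such that pushing a unit around a cycle never decreases $\sum_eF_e(y_e)$. Then there is a $\pi$ with $f_e(y_e)\le\nabla\pi_e\le f_e(y_e+1)$ for all $e$.*

*Proof.* Give $e$ the length $f_e(y_e+1)$ and add a reverse edge of length $-f_e(y_e)$. By the assumptions, no directed cycle has negative length. Let $\pi$ be the distance from a new node joined to all nodes by edges of length zero. ∎

## 3 Strongly Optimal Tolls Need Not Exist

Let $K=10^8$. The game $\Gamma_1$ has $n=25K$ players, nodes $s,a_1,a_2,u,v,b_1,b_2,t$, and costs $c_e(x)=r_ex$. We have not tried to minimize the constants. The table lists the edges and their slopes, together with an $s$–$t$ flow $o$ of value $n$ and a circulation $\hat z$.

| edges $e$ | $r_e$ | $o_e/K$ | $\hat z_e$ |
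|---|---|---|---|
| $sa_1,\ b_1t$ | $13K+7$ | $12$ | $0$ |
| $sa_2,\ b_2t$ | $12K+7$ | $13$ | $0$ |
| $a_1u,\ vb_1$ | $4$ | $2$ | $1$ |
| $a_2u,\ vb_2$ | $1$ | $1$ | $2$ |
| $a_1b_2,\ a_2b_1$ | $2$ | $10$ | $-1$ |
| $a_2v,\ ub_2$ | $6$ | $2$ | $-1$ |
| $uv$ | $11$ | $1$ | $4$ |

The graph is acyclic. It is also planar: draw $a_1,u,v,b_1$ on a line, with $s,a_2$ above it and $b_2,t$ below it. We call the four edges at $s$ and $t$ *outer*. The eight edges that are neither outer nor $uv$ are *inner*. They connect the six nodes other than $s$ and $t$.

We will use two labelings of the nodes.

| node | $s$ | $a_1$ | $a_2$ | $u$ | $v$ | $b_1$ | $b_2$ | $t$ |
|---|---|---|---|---|---|---|---|---|
| $\lambda$ | $-156K-84$ | $0$ | $7$ | $8$ | $19$ | $27$ | $20$ | $156K+111$ |
| $\hat\sigma$ | | $0$ | $2$ | $4$ | $-4$ | $0$ | $-2$ | |

They satisfy $r_eo_e=K\nabla\lambda_e$ on all edges and $r_e\hat z_e=\nabla\hat\sigma_e$ on the inner edges.

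**The optimum:** Let $y$ be any real $s$–$t$ flow of value $n$, possibly with negative entries. The circulation $y-o$ is orthogonal to $\nabla\lambda$, so
$$\sum_e r_ey_e^2=\sum_e r_eo_e^2+\sum_e r_e(y_e-o_e)^2.\tag{2}$$
Thus $o$ is the only optimal load vector.

Fix a toll vector $\tau$. If $o$ does not minimize $\Phi^\tau$, then a minimizer is an equilibrium that is not optimal, and we are done. So assume that $o$ minimizes $\Phi^\tau$. We will construct a state with loads $x\ne o$ and a labeling $\pi$ with the following properties, where $\Delta=c^\tau_{uv}(x_{uv})-\nabla\pi_{uv}$.

- **I)** $\Delta>0$, and $c^\tau_e(x_e)\le\nabla\pi_e\le c_e^\tau(x_e+1)$ for every edge $e\neq uv$.
- **II)** Leaving $sa_1$ and entering $sa_2$ together contribute at least $\Delta$ to (1). The same holds for leaving $b_1t$ and entering $b_2t$.
- **III)** Every player on $uv$ uses the path $P^*=(s,a_1,u,v,b_1,t)$.

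Such a state is an equilibrium. By I), the only negative term that can occur in (1) is $-\Delta$, for leaving $uv$. By III), this term occurs only for players on $P^*$. The only path from $a_1$ to $b_1$ is $(a_1,u,v,b_1)$, so every $s$–$t$ path other than $P^*$ uses $sa_2$ or $b_2t$. By II), the sum (1) is then non-negative.

**Normalizing the tolls:** All entries of $o$ are positive, so pushing a unit around any cycle gives the load vector of a state. Lemma 1 therefore yields $\pi^0$ with $c^\tau_e(o_e)\le\nabla\pi^0_e\le c^\tau_e(o_e+1)$. Equivalently, there are numbers $\theta_e\in[0,1]$ with
$$c_e^\tau(o_e+k)-\nabla\pi^0_e=r_e(k-\theta_e).$$
We look for $x=o+z$ and $\pi=\pi^0+\sigma$. The inequalities in I) then read
$$r_e(z_e-\theta_e)\le\nabla\sigma_e\le r_e(z_e+1-\theta_e).\tag{3}$$

**Choosing the loads:** Let $M=r_{sa_1}+r_{sa_2}=25K+14$, and define
$$m_L=r_{sa_1}\theta_{sa_1}+r_{sa_2}(1-\theta_{sa_2}),\qquad m_R=r_{b_1t}\theta_{b_1t}+r_{b_2t}(1-\theta_{b_2t}).$$
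Both numbers lie in $[0,M]$. They are the contributions of the two exchanges in II) at the optimum, and the toll designer can make them zero. When one of them is small, we will restore it by moving one player to the other outer edge.

The three intervals $(Z,100Z)$ with $Z\in\{10^2,10^4,10^6\}$ are disjoint. Choose $Z$ such that its interval contains neither $m_L$ nor $m_R$. Let $\varepsilon_L=1$ if $m_L\le Z$ and $\varepsilon_L=0$ if $m_L\ge100Z$, and define $\varepsilon_R$ in the same way. Set
$$z_{uv}=4Z,\qquad z_{sa_2}=-z_{sa_1}=\varepsilon_L,\qquad z_{b_2t}=-z_{b_1t}=\varepsilon_R .$$
These values extend to an integral circulation, because the inner edges connect the six nodes other than $s$ and $t$. Among all integral extensions, of any sign, choose one that minimizes
$$\sum_{e\text{ inner}}r_e\Big(\tfrac12z_e(z_e+1)-\theta_ez_e\Big).$$
The minimum exists since all slopes are positive. Lemma 1, applied to the inner edges, gives labels $\sigma$ on these six nodes such that (3) holds on every inner edge.

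**Lemma 2.** *Every inner edge satisfies $|\nabla\sigma_e-Z\nabla\hat\sigma_e|\le10r_e$ and $|z_e-Z\hat z_e|\le11$.*

*Proof.* On the inner edges let
$$w_e=\frac{\nabla(\sigma-Z\hat\sigma)_e}{r_e}=\Big(\frac{\nabla\sigma_e}{r_e}-z_e\Big)+(z_e-Z\hat z_e).$$
The *imbalance* of a vector on the inner edges is the sum, over all nodes, of the absolute difference between inflow and outflow.

By (3), the first summand has absolute value at most $1$ on each of the eight edges, so its imbalance is at most $16$. The second summand is the restriction of a circulation that vanishes on $uv$ and has absolute value at most $1$ on the four outer edges. Its imbalance is at most $4$. Hence $w$ has imbalance at most $20$.

Reverse the edges on which $w$ is negative. Every edge with non-zero flow now leads to a strictly larger value of $\sigma-Z\hat\sigma$, so the flow is acyclic. It therefore decomposes into paths of total value at most $10$. This gives $|w_e|\le10$, which implies both claims. ∎

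Put
$$D_L=\sigma(a_2)-\sigma(a_1)=\nabla\sigma_{a_1u}-\nabla\sigma_{a_2u},\qquad D_R=\sigma(b_1)-\sigma(b_2)=\nabla\sigma_{vb_1}-\nabla\sigma_{vb_2}.$$
By Lemma 2, both lie within $50$ of $2Z$. Likewise, $\nabla\sigma_{uv}=\nabla\sigma_{a_2v}-\nabla\sigma_{a_2u}$ lies within $70$ of $-8Z$. Since $\Delta=11(4Z-\theta_{uv})-\nabla\sigma_{uv}$ and $Z\ge100$, we obtain
$$Z\le D_L,D_R\le3Z,\qquad 0<\Delta\le53Z.\tag{4}$$
The positive sign of $D_L$ and $D_R$ is the purpose of the construction. Forcing more flow through $uv$ makes the outer edges of $P^*$ *less* attractive to the other players. This reversal is in the spirit of Braess's paradox [6].

**The outer edges:** It remains to choose $\sigma(s)$ and $\sigma(t)$. The contributions to (1) of leaving $sa_1$ and of entering $sa_2$ are
$$p=\nabla\sigma_{sa_1}-r_{sa_1}(z_{sa_1}-\theta_{sa_1}),\qquad q=r_{sa_2}(z_{sa_2}+1-\theta_{sa_2})-\nabla\sigma_{sa_2}.$$
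Their sum does not depend on $\sigma(s)$:
$$p+q=m_L+\varepsilon_LM-D_L.$$
If $\varepsilon_L=0$, then $100Z\le m_L\le M$, and (4) gives $97Z\le p+q\le M$. If $\varepsilon_L=1$, then $0\le m_L\le Z\le D_L$, and so $M-3Z\le p+q\le M$. In both cases
$$\Delta\le p+q\le r_{sa_1}+r_{sa_2}.$$
Varying $\sigma(s)$ splits this sum arbitrarily between $p$ and $q$. Choose it such that $0\le p\le r_{sa_1}$ and $0\le q\le r_{sa_2}$. These inequalities are exactly (3) for $sa_1$ and $sa_2$.

The same calculation with $m_R,\varepsilon_R,D_R$ determines $\sigma(t)$. Properties I) and II) follow.

**Choosing the paths:** By Lemma 2 and the prescribed values of $z$, every edge has $x_e\ge K-Z-11>0$. Moreover $x_{uv}=K+4Z$, while every other edge of $P^*$ has load at least $2K$. Place $x_{uv}$ players on $P^*$ and decompose the remaining non-negative flow into paths. This state satisfies III). It is an equilibrium, and it is not optimal because $x_{uv}\neq o_{uv}$.

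**Undirected edges:** Now let players traverse edges in either direction, with both directions counting towards the load. The net flow $y$ of a state satisfies $|y_e|\le x_e$, so by (2) the vector $o$ is still the only optimal load vector. The construction above applies unchanged, and in the constructed state all players travel forward.

We only have to check deviations that traverse some edge $e$ backward. In the analogue of (1), we regard $e$ as left if the player used it before, and its backward traversal contributes the cost paid on $e$ plus $\nabla\pi_e$. The cost paid is at least $c_e^\tau(x_e)\ge x_e$, and I) gives $\nabla\pi_e\ge x_e-\Delta$. Since $x_e\ge K-Z-11>53Z\ge\Delta$, the contribution is at least $\Delta$. This compensates for the only possible negative term, so the state remains an equilibrium.

We have proved the following.

**Theorem 1.** *There is a symmetric game on a planar network with eight nodes and thirteen edges, with costs $c_e(x)=r_ex$ and all $r_e>0$, that has no strongly optimal toll vector. This holds both for directed and for undirected networks.*

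## 4 The Loss is Unbounded

The equilibria of Section 3 are only slightly worse than the optimum. We now construct a directed game $\Gamma_2$ in which the loss can be arbitrarily large.

Let $c$ be any non-decreasing function with $0<c(1)<c(2)$, and put $\gamma=c(2)-c(1)$. Every edge is either *costly*, with cost function $c$, or *free*, with cost zero. Edges of both kinds may be tolled. There are 80 players.

A *bundle* of width $w$ consists of $w$ parallel costly edges. A *lane* of width $w$ consists of four such bundles in series. Let $w_0=w_{20}=2$ and $w_1=\dots=w_{19}=4$, so that the widths sum to $80$. The network has the following parts.

- For $0\le i\le20$, a *left lane* of width $w_i$ from $s$ to a node $a_i$, and a *right lane* of width $w_i$ from a node $b_i$ to $t$.
- For $k\in[20]$, nodes $u_k,v_k$ and free edges $a_{k-1}u_k$, $a_ku_k$, $v_kb_{k-1}$, $v_kb_k$.
- For all $k,l\in[20]$ with $l\equiv2k\pmod5$, a costly *middle edge* $u_kv_l$.

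Each $u_k$ and each $v_l$ meets exactly four middle edges. Hence load $1$ on every costly edge and load $2$ on every free edge define a flow $o$ of value $80$. Ignoring directions, the free edges form the two paths $a_0,u_1,a_1,\dots,u_{20},a_{20}$ and $b_0,v_1,b_1,\dots,v_{20},b_{20}$.

The network has three properties.

**I)** *The optimal social cost is $720\,c(1)$. Every state with a load vector other than $o$ costs at least $720\,c(1)+2\gamma$.*

The costly edges form nine layers of 80 edges each, and every path uses one edge from each layer. Since the free edges form a forest, their loads are determined by the loads of the costly edges. A load vector other than $o$ therefore has at least two players on some costly edge. Each of them pays at least $c(2)$ there instead of $c(1)$.

**II)** *For all $i,j$, there is at most one path from $a_i$ to $b_j$.*

Such a path is determined by a middle edge $u_kv_l$ with $k\in\{i,i+1\}$ and $l\in\{j,j+1\}$. Two such edges satisfy $|k-k'|\le1$, $|l-l'|\le1$, and $l-l'\equiv2(k-k')\pmod5$. This forces $k=k'$ and $l=l'$. We call $(i,j)$ *connected* if the path exists.

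**III)** *Starting from $o$, one unit of load can be moved between any two left lanes, any two right lanes, or any two middle edges, without changing the loads of other costly edges. If the unit is moved to $u_kv_l$, the free edges entering $u_k$ and leaving $v_l$ keep load at least $2$.*

To restore flow conservation, push a unit along the appropriate segment of one or both paths of free edges. Each free edge changes by at most $1$, so all loads remain non-negative. When the unit is moved to $u_kv_l$, the left segment, if non-empty, ends at $u_k$ with a forward edge. The right segment, if non-empty, starts at $v_l$ with a forward edge. This proves the last claim.

Thus the free edges let the *flow* behave as it would on parallel links, while II) restricts the moves of each individual *player*.

**Normalizing the tolls:** Fix a toll vector $\tau$. Since the free edges form a forest, there is a $\pi$ with $\nabla\pi_e=\tau_e$ on all free edges. Replace $\tau$ by $\tau-\nabla\pi$. This changes all path costs by the same constant and so preserves the equilibria. Free edges now have toll zero, and other tolls may be negative.

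If $o$ does not minimize $\Phi^\tau$, then by I) a minimizer is an equilibrium of social cost at least $720\,c(1)+2\gamma$. Assume from now on that $o$ is a minimizer. We will construct an equilibrium of exactly this cost.

Moving a unit between two edges cannot lower the potential. Therefore
$$c(1)+\tau_f\le c(2)+\tau_g\tag{5}$$
whenever $f$ and $g$ lie in the same bundle or are both middle edges.

Let $\alpha_i$ be the least cost of entering left lane $i$ when all of its edges have load $1$:
$$\alpha_i=\sum_{B\text{ bundle of left lane }i}\ \min_{g\in B}\,\big(c(2)+\tau_g\big).$$
Define $\beta_j$ in the same way for right lane $j$. By III), we can move a unit from any route $R$ through a left lane $i'\neq i$ to the cheapest route through left lane $i$. Hence
$$\sum_{f\in R}\big(c(1)+\tau_f\big)\le\alpha_i.\tag{6}$$
The analogous inequality holds on the right.

**The state:** Choose a connected pair $(i,j)$ that minimizes $\alpha_i+\beta_j$, and let $e$ be the middle edge on its path. Among the middle edges other than $e$, let $e'$ have the largest toll. Let $x$ arise from $o$ by moving a unit from $e'$ to $e$ as in III).

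We place two *special* players on left lane $i$, the path from $a_i$ to $b_j$, and right lane $j$. In both lanes, the first special player takes an edge of minimum toll in the first two bundles, and the second does so in the last two bundles. In each bundle, the other special player takes any different edge. All widths are at least $2$, and by III) the two free edges involved have load at least $2$. So both paths fit into $x$.

Decompose the rest of $x$ into paths for the 78 *ordinary* players. None of them uses $e$ or $e'$.

**No player can improve:** The cost of a path is the sum of its left part, its middle edge, and its right part. All lane edges have load $1$. No player can make his left part cheaper: within his own lane this follows from (5), bundle by bundle, and for another lane it follows from (6). The same holds for the right part.

An ordinary player on the middle edge $f$ pays $c(1)+\tau_f$ there. On $e'$ he would pay $c(1)+\tau_{e'}\ge c(1)+\tau_f$, by the choice of $e'$. On any other middle edge $g$ he would pay at least $c(2)+\tau_g$, which by (5) is no better. So ordinary players cannot improve.

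A special player pays $c(2)+\tau_e$ in the middle, and would pay at least $c(1)+\tau_g$ on another middle edge $g$. By (5) we have $\tau_e-\tau_g\le\gamma$, so he can save at most $2\gamma$ in the middle.

In two bundles of his left lane, he pays exactly $\gamma$ less than the corresponding summand of $\alpha_i$. In the other two he pays at most that summand, by (5). His left part thus costs at most $\alpha_i-2\gamma$. Similarly, his right part costs at most $\beta_j-2\gamma$.

By II), he can leave $e$ only by moving to a different connected pair $(i',j')$. There are three cases.

- If $i'\ne i$ and $j'=j$, the choice of $(i,j)$ gives $\alpha_{i'}\ge\alpha_i$. His left part becomes more expensive by at least $2\gamma$.
- If $i'=i$ and $j'\ne j$, the same holds for his right part.
- If both lanes change, then $\alpha_{i'}+\beta_{j'}\ge\alpha_i+\beta_j$. The two parts together become more expensive by at least $4\gamma$.

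In no case does he gain. The state is an equilibrium of social cost $720\,c(1)+2\gamma$, and we have proved the following.

**Theorem 2.** *There is a fixed directed acyclic network with 80 players and a fixed partition of its edges into free and costly edges with the following property. Let the costly edges have any common non-decreasing cost function $c$ with $0<c(1)<c(2)$, and let the free edges have cost zero. Then the resulting symmetric game satisfies*
$$\rho(\Gamma_2)\ \ge\ 1+\frac{c(2)-c(1)}{360\,c(1)}\ \ge\ \frac{c(2)}{360\,c(1)}.$$
*This remains true if negative tolls are allowed.*

Taking $c(x)=x^d$ gives the next statement.

**Corollary 1.** *For every $d\ge1$, there is a symmetric game on a directed acyclic network with cost functions in $\{0,x^d\}$ and $\rho\ge1+(2^d-1)/360$. In particular, for convex non-decreasing costs, $\rho$ is not bounded by any function of the network and the number of players.*

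## 5 Enforcing a Social Optimum

We now show that the loss disappears if the network is series-parallel or if tolls may depend on the load. Both results hold for all non-decreasing costs, including those of Theorem 2. Relative to a target load vector $o$, we call an edge *overloaded* if $x_e>o_e$ and *underloaded* if $x_e<o_e$.

**Definition 3.** A network is *series-parallel* if it can be built from single directed edges by series and parallel compositions. A binary *parse tree* records these compositions. The two-terminal subnetworks at its nodes are called *components*.

**Series-parallel networks:** We follow the cost-balancing approach of Fotakis and Spirakis [10]. To handle costs that are not strictly increasing, we add a particular choice of the optimum and an ordered perturbation of the tolls.

Among the optimal load vectors, choose $o$ with maximum $\sum_eo_e^2$. Call $e$ *level* if $o_e\ge1$ and $c_e(o_e+1)=c_e(o_e)$.

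The level edges contain no undirected cycle. Suppose they did, and let $A$ be the sum of $c_e(o_e)$ over the forward edges of the cycle minus the sum over its backward edges. Pushing a unit around the cycle changes the social cost by at most $A$ in one direction and by at most $-A$ in the other. By optimality, both changes are zero. One of the two new optima has a larger sum of squares, a contradiction.

The edges with $o_e\ge1$ again form a series-parallel network $G'$. We put a prohibitive toll on all other edges, so that no equilibrium uses them. At each parallel composition in a parse tree of $G'$, at most one child contains a path of level edges between its terminals. Put such a child first, and number the edges $e_1,e_2,\dots$ in the resulting order of the leaves.

Let $\eta_{e_k}=0$ if $e_k$ is level and $\eta_{e_k}=2^k\delta$ otherwise. Here $\delta>0$ is so small that $\sum_f\eta_f<c_e(o_e+1)-c_e(o_e)$ for every edge $e$ of $G'$ that is not level. Set
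$$\tau_e=\nabla\pi_e-c_e(o_e)-\eta_e,$$
where $\pi$ increases fast enough along a topological order to make these tolls non-negative. Paths with the same endpoints can now be compared using the reduced costs
$$h_e(k)=c_e(k)-c_e(o_e)-\eta_e.$$

Suppose an equilibrium has loads $x\ne o$. The non-zero circulation $x-o$ on an acyclic graph has entries of both signs. Let $H$ be a minimal component that contains both an overloaded and an underloaded edge. One child $H^+$ of $H$ then has overloaded but no underloaded edges, and the other child $H^-$ has underloaded but no overloaded edges.

On each child, $x-o$ is a non-zero flow of a single sign between the terminals. So $H^+$ carries more players than under $o$, and its terminals are joined by a path of overloaded edges. Likewise, $H^-$ carries fewer players, and its terminals are joined by a path $Q$ of underloaded edges. In particular, $H$ is a parallel composition. Entering $Q$ has reduced cost at most $-\sum_{f\in Q}\eta_f\le0$.

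If some overloaded edge $e$ of $H^+$ is not level, a player on $e$ has reduced cost at least $c_e(o_e+1)-c_e(o_e)-\sum_f\eta_f>0$ within $H^+$. He gains by moving to $Q$.

Otherwise the terminals of $H^+$ are joined by a path of level edges. Then $H^+$ is the first child, and $Q$ contains an edge $g$ that is not level. The numbering gives $\eta_g>\sum_{f\in H^+}\eta_f$. Every player in $H^+$ has reduced cost at least $-\sum_{f\in H^+}\eta_f>-\eta_g$ there, and again gains by moving to $Q$. Both cases contradict equilibrium.

**Theorem 3.** *Every symmetric game with non-decreasing costs on a directed series-parallel network has a strongly optimal toll vector.*

**Threshold tolls:** A *threshold toll* charges every user of an edge a fixed amount if the load exceeds a given threshold, and nothing otherwise. The following argument is elementary and may be known. We include it for comparison with Theorem 2.

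In an arbitrary directed network, choose an optimal load vector $o$ with acyclic support. This is possible because removing a directed cycle from a flow does not increase the social cost. Let $s=v_1,\dots,v_k=t$ be a topological order of the support, and let $B=1+\sum_ec_e(n)$. Give edge $e$ the threshold $o_e$. Its charge is $2^{k-i}B$ if $e$ lies in the support and leaves $v_i$, and $2^kB$ if $o_e=0$.

Every path in the support costs less than $2^kB$, so no equilibrium uses an edge outside the support. Suppose an equilibrium has an overloaded edge, and let $v_i$ be the first node that such an edge leaves. No more players reach $v_i$ than under $o$, so some edge leaving $v_i$ is underloaded.

A player on the overloaded edge pays at least $2^{k-i}B$ from $v_i$ onwards. If he takes the underloaded edge and continues within the support, he pays less than
$$B+\sum_{j=i+1}^{k-1}2^{k-j}B<2^{k-i}B.$$
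This is a contradiction. Every equilibrium therefore satisfies $x\le o$. The vector $o-x$ is then a non-negative circulation on an acyclic graph, so $x=o$.

**Theorem 4.** *Every symmetric game with non-decreasing costs on a directed network admits threshold tolls under which every equilibrium is a social optimum in which no toll is paid.*

## 6 Conclusion

With identical players and a common source and sink, flat tolls can always make a social optimum stable, but they cannot always remove the other equilibria. This already fails for linear costs with positive slopes on a planar network with eight nodes. In directed networks with edges of cost zero, the unavoidable loss can be exponential in the degree of the cost functions, however many tollbooths are built.

Two questions remain open. First, we have not determined the exact worst case of $\rho$ on symmetric networks. For polynomials of degree $d$ with non-negative coefficients, it lies between $2^d/360$ and the untolled price of anarchy $\Theta(d/\log d)^{d+1}$ [2]. For affine costs, it lies between $361/360$ and $2$ [7]. Second, the proof of Theorem 2 uses its free edges in an essential way. For strictly increasing costs we have shown that strongly optimal tolls need not exist, but not that the loss is unbounded.
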